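# Input-Output Coupling Fades with Depth in SDP-based Neural Network Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programs for neural network verification accept specifications in which the input multiplies the output. These terms close the sparsity pattern of DeepSDP into a cycle. We ask how much accuracy the cycle provides. The benchmark is Chordal-DeepSDP-2, the double decomposition of Xue, Lindemann and Alur, which they conjectured to be lossless. We show that it replaces a specification by the best upper bound without input-output products. The conjecture therefore holds for specifications without such products. It fails for others at every number $L\ge4$ of hidden layers, but the loss vanishes with depth. For ReLU networks with arbitrary widths, weights and biases, and specifications convex in the input, the certified radius shrinks by at most an explicit factor $\lambda_L\ge1-\pi^2/(2L)$, which is optimal for each $L$. We also obtain an $O(1/L)$ bound for every fixed nondegenerate sector. In incremental analysis, the effect persists when all valid quadratic constraints spanning $w<L$ activation layers are allowed, with sharp factor $\cos^\ell(\pi/\ell)$ for $\ell=\lceil L/w\rceil$. The main tool is a completion lemma for cycles of blocks of arbitrary size.

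## I. Introduction

Many requirements on a neural network $f$ relate its output to its input. A learned model may have to stay close to a linear one, so that $\|f(x)-Ax\|\le\varepsilon$. A stability proof may need a one-sided bound on $x^\top f(x)$. The DeepSDP framework [2] expresses such requirements directly, as one linear matrix inequality (LMI) assembled from quadratic constraints (QCs).

Each QC involves two adjacent layers. If the specification has no product of an input and an output, the layers form a path and the LMI splits into pairs of layers [3]. A product term joins the last layer to the first and creates a cycle. Xue, Lindemann and Alur [1] handle this cycle by a chordal extension, obtaining the equivalent program Chordal-DeepSDP with three layers per LMI. They then set the fill-in to zero and obtain the much faster Chordal-DeepSDP-2. They observed no loss of accuracy and conjectured that there is none [1, Remark 2].

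In this work we ask a quantitative question: *how much can DeepSDP gain from closing the cycle?* Errors in layerwise analysis usually compound, so one might expect the gain to grow with depth. We show that it decays like $1/L$, where $L$ is the number of hidden layers.

The reason is geometric. The relaxation represents neurons by vectors. Turning all the vectors of a layer by an angle $\theta$ into unused dimensions costs a factor $\cos\theta$ in length. A total angle of $\pi$ suffices to produce any correlation between the first and last layers, however wide they are. Spread over $L$ layers, this costs only $\cos^L(\pi/L)$, which tends to one.

Our **contributions** are the following.

- We identify the specifications that Chordal-DeepSDP-2 certifies (Theorem 1). This proves the conjecture for reachability and $L_2$ gain specifications, which are those tested in [1].
- We determine the exact worst-case loss for ReLU networks at each depth (Theorem 2). In particular, the conjecture is false in general. We also bound the loss for general sectors (Theorem 3).
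- We show that stronger QCs do not prevent the effect in incremental analysis, and we find the sharp constants (Theorem 4). As a consequence, one-sided Lipschitz certificates for deep networks are almost two-sided (Corollary 2).

### A. Related Work

DeepSDP was introduced in [2], and its incremental versions in [4], [5]. The vector interpretation of ReLU relaxations is developed in [6], [7]. Complete families of QCs for a ReLU layer are described in [8]. Mao, Zhang and Vechev [9] construct networks on which linear relaxations spanning many layers are inexact. Theorem 4 concerns quadratic constraints and restricts their power on every network.

The closest work on non-chordal patterns concerns matrix completion. Barrett, Johnson and Tarazaga [10] characterize the completable scalar cycles, and their criterion gives the scalar case of Lemma 3. Blekherman and Shu [11] show that clique constraints approximate completability increasingly well on long cycles, with a sharp constant governed by $\cos(\pi/K)$ for length $K$. They also treat series-parallel graphs, clique sums and cones. Shu [12] allows edges to be replaced by chordal graphs that meet at single vertices.

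In our pattern, every *vertex* of the cycle is replaced by a clique of arbitrary size, which those results do not cover. Their SDP guarantees also assume a trace normalization and a feasible multiple of the identity. Our guarantees need no normalization of the weights.

Several ingredients have precedents. Reducing a block cycle to one orthogonal matrix is standard in synchronization [13]. Slow rotation by repeated projection is the mechanism of the quantum Zeno effect [14] and of factorization results for products of projections [15]. The number $\cos^n(\pi/n)$ also appears as an extreme value of Bargmann invariants [16]. Lemma 4 is a discrete Wirtinger inequality in the style of [17].

## II. Background and Problem Formulation

We use the networks of [1], with $L=K-1$ hidden layers:
$$x_{k+1}=\phi(W_kx_k+b_k)\quad(1\le k\le L),\qquad f(x_1)=W_Kx_K+b_K .$$
We regard $\mathbf x=(x_1,\dots,x_K)\in\mathbb R^N$ as a vector of free variables. For a neuron, $y$ denotes its coordinate in $x_{k+1}$, and $u$ denotes the matching coordinate of $W_kx_k+b_k$.

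### A. Verification with DeepSDP

A *quadratic* is a polynomial of degree at most two. A *specification* is a quadratic $s(x_1,x_K)$, and safety means that $s\le0$ on all trajectories from a nonempty input set $\mathcal X$. Write the degree-two part of $s$ as
$$x_1^\top S_{11}x_1+2x_1^\top S_{1K}x_K+x_K^\top S_{KK}x_K .$$
We call $s$ *uncoupled* if $S_{1K}=0$. Output halfspaces and $L_2$ gain bounds are uncoupled.

Fix a finite list of QCs $q_j$. Each is a quadratic in one pair $(x_k,x_{k+1})$, $k\le L$, that is nonnegative on all trajectories from $\mathcal X$. We make two standing assumptions:

- Each neuron has a *sector QC* $(y-au)(bu-y)$ with $a\le b$, where $u$ and $y$ may be shifted by constants.
- Some nonnegative combination of the QCs on $x_1$ alone is strictly concave. This holds for the usual descriptions of boxes and ellipsoids.

DeepSDP asks for multipliers $\gamma\ge0$ such that
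$$F_\gamma:=-s-\sum_j\gamma_jq_j\ \ge\ 0\quad\text{on }\mathbb R^N. \tag{1}$$
This is an LMI $Z(\gamma)\preceq0$ in the coordinates $(\mathbf x,1)$.

### B. The Two Chordal Decompositions

**Lemma 1** ([18]). *A matrix with a chordal sparsity pattern is positive semidefinite if and only if it is a sum of positive semidefinite matrices, each supported on a maximal clique.*

Chordal-DeepSDP writes $Z(\gamma)$ as a sum of matrices $Z_1,\dots,Z_{K-2}\preceq0$, where $Z_k$ is supported on $(x_k,x_{k+1},x_K,1)$. Chordal-DeepSDP-2 further requires the block of $Z_k$ between $(x_k,x_{k+1})$ and $x_K$ to vanish for $2\le k\le K-3$.

The printed range in [1] also includes $k=K-2$. We exempt that index, because its block contains the entries of the last activation layer as well as fill-in. The exemption only enlarges the feasible set, so our counterexamples apply to both readings. We assume $K\ge5$ until Section IV-B, since otherwise nothing is set to zero.

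Let $v(s)$ be the infimum of all $t$ for which DeepSDP certifies $s-t$. Define $v_2(s)$ in the same way for Chordal-DeepSDP-2. Then $v(s)\le v_2(s)$, and our problem is to bound the gap.

## III. The Price of Double Decomposition

### A. What Chordal-DeepSDP-2 Certifies

From now on layer indices are cyclic, so $x_{K+1}=x_1$. Let $\mathcal K$ be the cone of sums $\sum_{k=1}^Kg_k(x_k,x_{k+1})$ of nonnegative quadratics.

**Theorem 1.** *For $\gamma\ge0$, the following are equivalent.*

1. *$\gamma$ is feasible for Chordal-DeepSDP-2 with specification $s$.*
2. *$F_\gamma\in\mathcal K$.*
3. *$\gamma$ is feasible for DeepSDP with some uncoupled specification $s'$ such that $s'\ge s$ everywhere.*

*In particular, the two programs have the same feasible multipliers when $s$ is uncoupled.*

*Proof.* Assume 1. The $(2,K)$ block of $Z(\gamma)$ is zero, and only $Z_1$ can contribute to it. Hence that block of $Z_1$ vanishes. Likewise, the $(K-2,K)$ block of $Z_{K-2}$ vanishes. Every $Z_k$ now has a chordal pattern whose cliques lie in sets $(x_i,x_{i+1},1)$, so Lemma 1 gives 2. Conversely, given 2, assign $g_K+g_1$ to $-Z_1$, assign $g_{K-2}+g_{K-1}$ to $-Z_{K-2}$, and assign each remaining $g_k$ to $-Z_k$.

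Given 2, comparison of the $(1,K)$ blocks shows that $s'=s+g_K$ is uncoupled, which gives 3. Given 3, the quadratic $-s'-\sum_j\gamma_jq_j$ has a chordal pattern with cliques $(x_k,x_{k+1},1)$, $k\le L$. Apply Lemma 1 and put $g_K=s'-s$. ∎

Thus $v_2-v$ measures exactly what DeepSDP gains by keeping the input-output products. We study it through duality.

A *local moment* $E=(\mu,C)$ consists of a mean $\mu\in\mathbb R^N$ and covariance blocks $C_{kk}$ and $C_{k,k+1}=C_{k+1,k}^\top$ such that
$$\begin{bmatrix}C_{kk}&C_{k,k+1}\\ C_{k+1,k}&C_{k+1,k+1}\end{bmatrix}\succeq0\qquad(1\le k\le K). \tag{2}$$
It is *global* if these blocks extend to a positive semidefinite $N\times N$ matrix. If the degree-two part $\mathbf x^\top Q\mathbf x$ of a quadratic $q$ uses only these blocks, put $Eq=q(\mu)+\langle Q,C\rangle$. We call $E$ *feasible* if $Eq_j\ge0$ for all $j$.

**Lemma 2.** *A quadratic $F$ with this block pattern lies in $\mathcal K$ if and only if $EF\ge0$ for all local moments $E$. Every feasible global moment satisfies $Es\le v(s)$. The maximum of $Es$ over feasible local moments equals $v_2(s)$.*

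Proofs omitted from this section are in Appendix A.

### B. Completing a Cycle of Layers

A local moment becomes global once the correlations between neighboring layers are slightly weakened. The required weakening does not depend on the widths.

**Lemma 3.** *Consider blocks of arbitrary sizes satisfying (2) on a cycle of any length $K\ge3$. Let $\theta_1,\dots,\theta_K\in[0,\pi/2]$ have sum $\pi$. Then there is a matrix $\widehat C\succeq0$ with*
$$\widehat C_{kk}=C_{kk},\qquad \widehat C_{k,k+1}=\cos\theta_k\;C_{k,k+1}\qquad(1\le k\le K).$$

A first consequence holds for all adjacent-layer abstractions. A certificate with a relative margin of order $1/K^2$ survives the double decomposition.

**Corollary 1.** *Let $B$ be the block-diagonal part of the matrix of degree-two terms of $F_\gamma$, and let $\delta=1-\cos(\pi/K)$. If $F_\gamma\ge\delta\,\mathbf x^\top B\mathbf x$ everywhere, then $\gamma$ is feasible for Chordal-DeepSDP-2.*

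*Proof.* The nonnegative quadratic $F_\gamma-\delta\,\mathbf x^\top B\mathbf x$ has block-diagonal part $(1-\delta)B$, so $B\succeq0$. Given a local moment $E=(\mu,C)$, apply Lemma 3 with equal angles. Evaluating this quadratic at the global moment $(\mu,\widehat C/(1-\delta))$ gives $EF_\gamma-\delta\mu^\top B\mu\ge0$. Now use Lemma 2 and Theorem 1. ∎

### C. The Sharp Loss for ReLU Networks

For ReLU networks we can dispense with the margin. Suppose the list of QCs consists of:

- the sector QC $y(u-y)$ for each neuron;
- valid affine inequalities, including $y\ge0$ and $y\ge u$ for each neuron;
- *bounds* $1-\|Hx_k-h\|^2\ge0$ on the input and, optionally, on other layers.

Bounds include intervals and ellipsoids. Write $v^\rho$ for the value of DeepSDP after every bound is dilated to $\rho^2-\|Hx_k-h\|^2\ge0$.

Define $\theta_L$ and $\lambda_L$ by
$$\lambda_L=\cos^L\theta_L=-\cos(L\theta_L),\qquad \frac{\pi}{2L}<\theta_L<\frac\pi L. \tag{3}$$
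On this interval $\cos^L\theta$ decreases and $-\cos(L\theta)$ increases from $0$ to $1$, so there is exactly one solution. We have $\lambda_L\ge\cos^L(\pi/L)\ge1-\pi^2/(2L)$. This forces $L\theta_L\to\pi$, and hence $1-\lambda_L\sim\pi^2/(2L)$. The table lists the values at the depths of the cart-pole networks of [1] unrolled for 1, 3, 10 and 30 steps.

| $L$ | 4 | 12 | 40 | 120 |
|---|---|---|---|---|
| $\lambda_L$ | 0.545 | 0.776 | 0.912 | 0.966 |

**Theorem 2.** *For every ReLU network with these QCs and every specification with $S_{11}\succeq0$,*
$$v(s)\ \le\ v_2(s)\ \le\ v^{1/\lambda_L}(s). \tag{4}$$
*For a general specification, and any $R\succeq0$ with $S_{11}+R\succeq0$,*
$$v_2(s)\ \le\ v^{1/\lambda_L}\big(s+(1-\lambda_L^2)\,x_1^\top Rx_1\big). \tag{5}$$
*For each $L\ge4$, the dilation $1/\lambda_L$ in (4) cannot be replaced by a smaller number, even at width one. In particular, Chordal-DeepSDP-2 is not equivalent to DeepSDP.*

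For example, take the three ReLU constraints and an input ball. If DeepSDP proves a bound on a specification with $S_{11}\succeq0$ at radius $\rho$, then Chordal-DeepSDP-2 attains at least as good a value at radius $\lambda_L\rho$.

Sharpness relies on the following explicit certificates.

**Lemma 4.** *Let $\ell\ge2$ and $0<\alpha<\pi$. Put*
$$\theta=\frac{\pi-\alpha}{\ell},\qquad \lambda=\cos^\ell\theta,\qquad \kappa=\frac{\sin(\alpha-\theta)}{\lambda\sin\theta}.$$
*There are $\gamma_1,\dots,\gamma_\ell>0$ such that, for all real $t_0,\dots,t_\ell$,*
$$-2t_0t_\ell+\kappa t_\ell^2+\sum_{i=1}^\ell\gamma_i\,t_i(t_{i-1}-t_i)\ \le\ (2\lambda\cos\alpha+\kappa\lambda^2)\,t_0^2 .$$

*Proof of Theorem 2.* Write $\theta=\theta_L$, $\lambda=\lambda_L$ and $\alpha=\pi-L\theta$, so that $\cos\alpha=\lambda$. Let $E=(\mu,C)$ be a feasible local moment.

Apply Lemma 3 with angle $\theta$ on the first $L$ edges and angle $\alpha$ on the edge $(K,1)$. Multiply the rows and columns of layer $k$ by $\tau_k=(\cos\theta)^{k-K}$, which lies in $[1,1/\lambda]$. Keeping the mean, we get a global moment $E'=(\mu,C')$ with
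$$C'_{kk}=\tau_k^2C_{kk},\qquad C'_{k,k+1}=\tau_{k+1}^2C_{k,k+1}\ \ (k\le L),\qquad C'_{K1}=C_{K1}.$$

We check that $E'$ is feasible for the dilated program. Affine QCs depend only on $\mu$. For a sector QC $q=y(u-y)$ with $y$ in layer $k+1$, write
$$Eq=\mu_y(\mu_u-\mu_y)+\Delta,\qquad \Delta=\operatorname{Cov}(y,u)-\operatorname{Var}(y).$$
The affine QCs make the first term nonpositive, so $\Delta\ge0$. Hence
$$E'q=\mu_y(\mu_u-\mu_y)+\tau_{k+1}^2\Delta\ge Eq\ge0 .$$
For a bound, $E'\|Hx_k-h\|^2\le\tau_k^2\,E\|Hx_k-h\|^2\le\lambda^{-2}$.

The only block seen by $s$ that has changed is $C_{11}$. Since $E'(x_1^\top Rx_1)\ge\lambda^{-2}\langle R,C_{11}\rangle$, we obtain
$$E'\big(s+(1-\lambda^2)x_1^\top Rx_1\big)\ \ge\ Es+(\lambda^{-2}-1)\langle S_{11}+R,C_{11}\rangle\ \ge\ Es .$$
Lemma 2 gives (5), and $R=0$ gives (4).

For sharpness, consider the *scalar chain*, in which all $W_k=1$ and all $b_k=0$. Use the three ReLU constraints and the single bound $1-x_1^2\ge0$. Let
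$$s=-2x_1x_K+\kappa x_K^2, \tag{6}$$
with $\kappa$ from Lemma 4 for $\ell=L$. Since $\cos\alpha<\cos\theta$, we have $\kappa>0$. Lemma 4 gives $v^\rho(s)\le\rho^2\lambda^2(2+\kappa)$.

Now take $\mu=0$ and set every specified covariance to $1$, except $C_{K1}=-1$. This local moment is feasible, so $v_2(s)\ge2+\kappa$. Therefore $v^\rho(s)<v_2(s)$ whenever $\rho<1/\lambda$. ∎

**Remark 1.** If only $x_1$ and $x_K$ carry bounds, the sector multipliers may have either sign, as in [2]. In that case $Eq=0$, and we need $E'q=0$. This already holds in layer $K$, because $\tau_K=1$. In the other hidden layers, add the slack $E'q\ge0$ to $\operatorname{Var}(y)$. The moment stays global, and no other QC changes, because none contains $u^2$.

## IV. Other Sectors and Stronger Abstractions

The proofs for this section are in Appendix B.

### A. General Sectors

A general sector QC contains a $u^2$ term, so the rescaling used above is unavailable. We replace it by a polynomial growth estimate.

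Fix a matrix $A$ and vectors $h,h'$. Let $\Gamma$ and $\Gamma_2$ be the bounds that the two programs give on the tracking error. That is, $\Gamma=v(s)^{1/2}$ and $\Gamma_2=v_2(s)^{1/2}$ for $s=\|f(x_1)-Ax_1-h\|^2$. Let $G$ be the corresponding DeepSDP bound on $\|f(x_1)-h'\|$.

**Theorem 3.** *Suppose the list consists of arbitrary QCs on $x_1$ and one sector QC per neuron. The sectors may differ, but each satisfies $|a+b|\le\beta(b-a)$ for a common $\beta\ge0$. Then*
$$0\ \le\ \Gamma_2-\Gamma\ \le\ \Big(\exp\frac{\beta(\beta+1)\pi^2}{2L}-1\Big)\,G .$$
*For the sector $[0,1]$, where $\beta=1$, the bound is asymptotically optimal up to a factor of two.*

### B. Abstractions Spanning Several Layers

Could better QCs preserve the coupling? We answer this for incremental analysis, with $L\ge2$ and any activation whose slopes lie in $[0,1]$.

Call $\mathbf x$ an *increment* if $x_{k+1}=D_kW_kx_k$ for all $k\le L$, where the $D_k$ are diagonal with entries in $[0,1]$. The difference of any two trajectories is an increment.

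A *$w$-abstraction* is any quadratic form that depends on at most $w+1$ consecutive layers among $x_1,\dots,x_K$, without wrapping around, and is nonnegative on all increments. A quadratic form $s(x_1,x_K)$ is *$w$-certifiable* if $s+\sum_jq_j\le0$ on $\mathbb R^N$ for some finite family of $w$-abstractions.

The case $w=1$ already contains the diagonal multipliers of LipSDP [4] and the complete incremental family of [8]. We do not require abstractions to be efficiently recognizable.

**Theorem 4.** *Let $1\le w<L$, $\ell=\lceil L/w\rceil$, $0\le\alpha\le\pi/2$ and $\lambda=\cos^\ell\frac{\pi-\alpha}{\ell}$. If $s$ is $w$-certifiable, then*
$$s_\alpha:=x_1^\top S_{11}x_1+2\lambda\cos\alpha\;x_1^\top S_{1K}x_K+\lambda^2x_K^\top S_{KK}x_K$$
*is bounded above by an uncoupled $w$-certifiable form. For every $L$, $w$ and $\alpha$, the statement fails with any larger $\lambda$.*

At $\alpha=0$ we have $s_0=s(x_1,\lambda x_K)$. So whatever these abstractions prove about $f$ can be proved about $\cos^\ell(\pi/\ell)\,f$ through an uncoupled specification. A gain bounded away from zero requires abstractions that span a constant fraction of the network.

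**Corollary 2.** *Suppose $w<L$ and the input and output dimensions agree. Write $z=W_Kx_K$.*

1. *If $x_1^\top z\le\varepsilon\|x_1\|^2$ is $w$-certifiable, then so are both inequalities*
$$\pm\,x_1^\top z\ \le\ \varepsilon\,\sec^{\ell+1}\!\Big(\frac{\pi}{\ell+1}\Big)\|x_1\|^2 .$$
*This factor is optimal and tends to one as $\ell\to\infty$.*

2. *If $\|x_1+z\|^2\le\Lambda^2\|x_1\|^2$ is $w$-certifiable, then $f$ has Lipschitz constant at most $\sec^\ell(\frac{\pi}{2\ell})\sqrt{\Lambda^2-1}$.*

*Proof.* For part 1, take $\alpha=\pi/(\ell+1)$ and note that an uncoupled form is invariant under $x_K\mapsto-x_K$. Optimality is shown in Appendix B. For part 2, take $\alpha=\pi/2$. ∎

In particular, for $w<L$ these methods certify a residual block $x+f(x)$ as nonexpansive only if $f$ is constant. With one hidden layer, nonconstant examples are well known [19].

## V. Discussion

The hypotheses of Theorems 2 and 3 exclude the sector $[1,1]$, which is used for neurons known to be active. Some restriction of this kind is necessary. Take the scalar chain on $[1,3]$ with the QCs $-(x_{k+1}-x_k)^2\ge0$. By Cauchy–Schwarz, DeepSDP proves $(x_K-x_1)^2\le0$. The local moment used for (6), with all means changed to $2$, shows that Chordal-DeepSDP-2 cannot prove a bound below $4$ at any depth. Thus the cycle can remain valuable in local verification with many stably active neurons. Theorem 1 and Corollary 1 still apply there.

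Certificates of higher degree can also escape the effect. For $V(x,y)=(y-x)^3(3y+x)$ we have $\partial_yV=12y(y-x)^2$. Along any increment of the scalar chain, $V(x_1,x_k)$ therefore starts at zero and never increases. This layerwise argument proves $x_1x_K\ge-x_1^2/3$ at every depth. By Corollary 2, the best constant obtainable from $w$-abstractions with fixed $w$ tends to $-1$.

We leave two questions open. One is the optimal dependence on $\beta$ in Theorem 3. The other is how much coupling is preserved by non-incremental QCs that multiply different neurons.

## VI. Conclusion

Chordal-DeepSDP-2 is exact for uncoupled specifications and can be inexact for coupled ones. For the standard global ReLU constraints, its worst-case loss in certified radius is exactly $\lambda_L$, regardless of width. A corresponding sharp law holds for all incremental quadratic abstractions of bounded span. In these settings, the benefit of input-output coupling disappears as the network becomes deep.

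## Appendix A. Proofs of Section III

### Results for Lemma 2

The cone $\mathcal K$ is closed, because the trace of a sum of positive semidefinite matrices bounds every summand. Its dual consists of the linear functionals whose moment matrix on each $(x_k,x_{k+1},1)$ is positive semidefinite. By a Schur complement, those with $E1=1$ are exactly the local moments. Their positive multiples are dense in the dual cone, which proves the first claim.

A global moment is the expectation for a Gaussian vector. Applying it to (1), with $s-t$ in place of $s$, proves the second claim.

By Theorem 1, $v_2(s)$ is the infimum of $t$ subject to $t+F_\gamma\in\mathcal K$ and $\gamma\ge0$. This program is bounded below because $\mathcal X$ is nonempty. Its conic dual is the maximization in the third claim. By strong duality, it suffices to show strict feasibility.

Start with all $\gamma_j=1$. For large $c_0$, the degree-two part of $F_\gamma+c_0\|\mathbf x\|^2$ is a sum of positive definite forms, one on each edge $(x_k,x_{k+1})$.

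Let $P_{k+1}$ be the degree-two part of minus the sum of the sector QCs of layer $k+1$, taking one per neuron. Its $(k+1,k+1)$ block is the identity. Hence, for large $c$,
$$P_{k+1}-\tfrac12\|x_{k+1}\|^2+c\|x_k\|^2\ \ge\ 0\qquad(k\le L).$$
Increase the sector multipliers of layer $k$ by $\eta_k$, where $\eta_K=2c_0$ and $\eta_k=2(c_0+c\eta_{k+1})$ for $2\le k<K$. Increase the input multipliers until they add at least $(c_0+c\eta_2)\|x_1\|^2$ to the degree-two part.

The degree-two part of $F_\gamma$ is now a sum of positive definite forms, one on each edge. For large $t$, the quadratic $t+F_\gamma$ is a sum of edge quadratics with positive definite matrices, so it lies in the interior of $\mathcal K$. ∎

### Results for Lemma 3

Two matrices of the same shape with the same Gram matrix differ by an orthogonal factor on the left. Factor each matrix in (2) as a Gram matrix, using a common number of rows, and align the factors one after another. This gives $X_1,\dots,X_{K+1}$ and an orthogonal matrix $U$ with
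$$X_k^\top X_k=C_{kk},\qquad X_k^\top X_{k+1}=C_{k,k+1}\quad(k\le K),\qquad X_1=UX_{K+1}.$$
It suffices to find matrices $V_1,\dots,V_{K+1}$ such that
$$V_k^\top V_k=I,\qquad V_k^\top V_{k+1}=\cos\theta_k\,I,\qquad V_{K+1}=V_1U. \tag{7}$$
Indeed, then $V_{K+1}X_{K+1}=V_1X_1$, and the Gram matrix of $V_1X_1,\dots,V_KX_K$ is the required $\widehat C$.

Let $j$ be the largest index with $\theta_1+\dots+\theta_j\le\pi/2$. Put
$$\psi_1=\theta_1+\dots+\theta_j,\qquad \psi_2=\theta_{j+1},\qquad\psi_3=\pi-\psi_1-\psi_2 .$$
All three angles lie in $[0,\pi/2]$. With $c_i=\cos\psi_i\ge0$, consider
$$M=\begin{bmatrix}I&c_1I&c_3U\\c_1I&I&c_2I\\c_3U^\top&c_2I&I\end{bmatrix}.$$
On three vectors with norms $a_1,a_2,a_3$, its quadratic form is at least
$$a_1^2+a_2^2+a_3^2-2c_1a_1a_2-2c_2a_2a_3-2c_3a_3a_1 .$$
This equals $\|a_1e_1+a_2e_2+a_3e_3\|^2$ for planar unit vectors $e_i$ separated by the successive angles $\pi-\psi_i$. Such vectors exist because those angles sum to $2\pi$. Hence $M\succeq0$.

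Write $M$ as the Gram matrix of $P_1,P_2,P_3$, and set $P_4=P_1U$. Then every $P_i$ has orthonormal columns, and $P_i^\top P_{i+1}=c_iI$ for $i=1,2,3$.

If $\psi_i=0$, then $P_{i+1}=P_i$. Otherwise $Q_i=(P_{i+1}-c_iP_i)/\sin\psi_i$ satisfies $Q_i^\top Q_i=I$ and $P_i^\top Q_i=0$. The arc
$$t\mapsto\cos t\,P_i+\sin t\,Q_i,\qquad 0\le t\le\psi_i,$$
runs from $P_i$ to $P_{i+1}$.

Concatenate the three arcs into a curve $V$ on $[0,\pi]$. Whenever $t$ and $t'$ belong to the same arc, $V(t)^\top V(t')=\cos(t-t')I$. The arcs meet at partial sums of the $\theta_k$, so $V_k=V(\theta_1+\dots+\theta_{k-1})$ satisfies (7). ∎

### Results for Lemma 4

For $0<\psi<\pi$, define $\omega_\psi(a,b)=\big((a^2+b^2)\cos\psi-2ab\big)/\sin\psi$. If $\psi,\chi>0$ and $\psi+\chi<\pi$, expansion gives
$$\omega_\psi(a,b)+\omega_\chi(b,c)-\omega_{\psi+\chi}(a,c)=\frac{\big(b\sin(\psi+\chi)-a\sin\chi-c\sin\psi\big)^2}{\sin\psi\,\sin\chi\,\sin(\psi+\chi)}\ge0. \tag{8}$$
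Put $t_i=a_i\cos^i\theta$ and $\gamma_i=2\lambda\sin\alpha/(\sin\theta\cos^{2i-1}\theta)$. Then
$$\gamma_it_i(t_i-t_{i-1})=\lambda\sin\alpha\,\big[\omega_\theta(a_{i-1},a_i)+(a_i^2-a_{i-1}^2)\cot\theta\big].$$
Sum over $i$ and apply (8) repeatedly, using $\ell\theta=\pi-\alpha$:
$$\sum_i\gamma_it_i(t_i-t_{i-1})\ \ge\ \lambda\sin\alpha\,\big[\omega_{\pi-\alpha}(a_0,a_\ell)+(a_\ell^2-a_0^2)\cot\theta\big].$$
Since $\sin\alpha\cot\theta-\cos\alpha=\kappa\lambda$, the right side equals
$$-2t_0t_\ell+\kappa t_\ell^2-(2\lambda\cos\alpha+\kappa\lambda^2)t_0^2. \qquad ∎$$

## Appendix B. Proofs of Section IV

### Results for Theorem 3

Let $E=(\mu,C)$ be a feasible local moment. Apply Lemma 3 with angle $\theta=\pi/L$ on the first $L$ edges and angle $0$ on the last. The global moment $\widehat E=(\mu,\widehat C)$ agrees with $E$ on all quadratics in $(x_1,x_K)$.

*The sectors widen slightly.* For a neuron, put $c=(a+b)/2$ and $r=(b-a)/2$, and let $u,y$ include their constant shifts. Its QC is $r^2u^2-(y-cu)^2$. Feasibility gives $Ey^2\le(|c|+r)^2Eu^2$, and therefore $|\operatorname{Cov}(y,u)|\le(|c|+r)Eu^2$. Using $|c|\le\beta r$ and $2(1-\cos\theta)\le\theta^2$, we get
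$$\widehat E(y-cu)^2=E(y-cu)^2+2c(1-\cos\theta)\operatorname{Cov}(y,u)\ \le\ \sigma^2r^2\,\widehat Eu^2,$$
where $\sigma=\big(1+\beta(\beta+1)\pi^2/L^2\big)^{1/2}$.

Represent $\widehat E$ by vectors in $\mathbb R^d$, with one vector for each coordinate of $\mathbf x$ and a unit vector $e$ for the constant $1$. The last inequality provides, for each neuron, a matrix $T$ with $\|T\|\le1$ and $y=(cI+\sigma rT)u$.

*A polynomial family of moments.* For $\zeta\in\mathbb C$, keep $e$ and the input vectors, and recompute the layers in order by the rule $y=(cI+\zeta rT)u$. Let $Y(\zeta)$ be the stacked vectors representing $f-h'$. Then $Y$ is a polynomial of degree at most $L$, and $\zeta=\sigma$ reproduces the vectors of $\widehat E$.

For $|\zeta|\le1$, the real parts of the inner products form a feasible global moment. By Lemma 2, $\|Y(\zeta)\|\le G$ on the unit disk, and the tracking error at $\zeta=1$ is at most $\Gamma$.

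Bernstein's inequality states that a polynomial of degree at most $L$ bounded by $G$ on the unit disk has derivative bounded by $LG$ there. By the maximum principle applied to the reversed derivative, the bound at a real $t\ge1$ is $LGt^{L-1}$. Apply this to every linear functional of $Y$ of norm one, and integrate from $1$ to $\sigma$. This gives $\|Y(\sigma)-Y(1)\|\le(\sigma^L-1)G$.

The triangle inequality now yields
$$(Es)^{1/2}=(\widehat Es)^{1/2}\le\Gamma+(\sigma^L-1)G .$$
Maximize over $E$ and use $\sigma^L\le\exp\big(\beta(\beta+1)\pi^2/(2L)\big)$.

*Sharpness.* Take the scalar chain on $[-1,1]$, with $\kappa$ as in (6), $A=1/\kappa$ and $h=h'=0$. The identity
$$x_K^2+2\sum_{k\le L}x_{k+1}(x_k-x_{k+1})=x_1^2-\sum_{k\le L}(x_k-x_{k+1})^2$$
gives $G\le1$. The certificate and the local moment used for (6) give
$$\Gamma^2\le\lambda_L^2(1+2/\kappa)+1/\kappa^2,\qquad \Gamma_2\ge1+1/\kappa .$$
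Hence
$$\Gamma_2-\Gamma\ \ge\ \frac{(1-\lambda_L^2)(1+2/\kappa)}{2(1+1/\kappa)}\ \ge\ \frac{1-\lambda_L^2}{2}\ \sim\ \frac{\pi^2}{2L}.$$
The coefficient in the upper bound is $e^{\pi^2/L}-1\sim\pi^2/L$. ∎

### Results for Theorem 4

Put $\xi_0=x_1$. Divide $x_2,\dots,x_K$ into consecutive groups $\xi_1,\dots,\xi_\ell$ of $w$ layers each, except that the last may be shorter. Every $w$-abstraction depends on a single pair $(\xi_{i-1},\xi_i)$ with $1\le i\le\ell$.

Suppose $F=-s-\sum_jq_j\ge0$. Its matrix has a cyclic pattern on $\ell+1\ge3$ blocks, and only $s$ contributes to the block between $\xi_\ell$ and $\xi_0$. Let $c=\cos\frac{\pi-\alpha}{\ell}$. Form $\widetilde F$ by multiplying that block by $\cos\alpha$ and the other off-diagonal blocks by $c$.

For blocks $C$ satisfying (2) on this cycle, Lemma 3 gives $\langle\widetilde F,C\rangle=\langle F,\widehat C\rangle\ge0$. By the cone duality in the proof of Lemma 2, $\widetilde F$ is a sum of nonnegative forms on the $\ell+1$ edges. This remains true after the substitution $\xi_i\mapsto c^i\xi_i$.

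These two operations send $s$ to $s_\alpha$. For an abstraction $q(\xi_{i-1},\xi_i)$, let $q^0=q(\xi_{i-1},0)$. The operations send $q$ to
$$q'=c^{2i-2}\big(c^2q+(1-c^2)q^0\big).$$
Setting $\xi_i,\dots,\xi_\ell$ to zero turns an increment into another increment, by taking one $D_k=0$. Thus $q^0$ is a $w$-abstraction, and so is $q'$. We have shown that
$$-s_\alpha-\sum_jq_j'=\sum_{i=1}^\ell g_i(\xi_{i-1},\xi_i)+g(\xi_\ell,\xi_0)$$
for nonnegative forms $g_i$ and $g$.

The cross terms of $g$ between $\xi_0$ and $\xi_\ell$ are those of $-s_\alpha$, so they involve only $x_1$ and $x_K$. Minimize $g$ over the other layers of $\xi_\ell$. This gives a nonnegative form $\bar g(x_1,x_K)\le g$ with the same cross terms. Then $s'=s_\alpha+\bar g$ is uncoupled, $s'\ge s_\alpha$, and $s'+\sum_jq'_j\le0$.

*Sharpness.* Take the scalar chain and put $t_i=x_{\min(1+iw,K)}$ for $0\le i\le\ell$. Each $t_i(t_{i-1}-t_i)$ is a $w$-abstraction.

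Let $\lambda'>\lambda$. Choose $\alpha_1>\alpha$ close enough to $\alpha$ that $\lambda_1=\cos^\ell\frac{\pi-\alpha_1}{\ell}\le\lambda'$. Lemma 4, applied with $\alpha_1$, shows that
$$s=-2x_1x_K+\kappa x_K^2-(2\lambda_1\cos\alpha_1+\kappa\lambda_1^2)x_1^2$$
is $w$-certifiable. Form $s_\alpha$ with $\lambda'$ in place of $\lambda$, and let $t=\lambda_1/\lambda'\in(0,1]$. Then
$$s_\alpha(1,-t)=2\lambda_1(\cos\alpha-\cos\alpha_1)>0 .$$
However, there is an increment with $x_1=1$ and $x_K=t$. So every uncoupled $w$-certifiable form satisfies $s'(1,-t)=s'(1,t)\le0$, and none of them lies above $s_\alpha$.

Finally, take $\alpha=\pi/(\ell+1)$ in Lemma 4, so that $\kappa=0$. This certifies $-x_1x_K\le\cos^{\ell+1}(\frac{\pi}{\ell+1})\,x_1^2$, while the increment with all slopes equal to one has $x_1x_K=x_1^2$. With $W_K=-1$, this proves the optimality claimed in Corollary 2. ∎
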